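# Distributed SGD with one-bit compressive sensing: beating the uncompressed rate on the largest gradient coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression is usually judged by how closely it approaches the rate of uncompressed SGD. We show that one-bit compressive sensing can do better on the $s$ largest coordinates of the gradient. We consider a smooth non-convex objective in dimension $d$ and $K$ workers that sample from one distribution. Each worker uploads $M\ge1$ bits per round; shared randomness and the downlink are free. Let $\sigma^2$ bound the total noise variance and $\nu^2$ the variance in any $s$ coordinates. After $T$ rounds, our bound on the expected squared norm of the $s$ largest gradient coordinates has leading term of order $\sqrt{\nu^2\log(e\sigma^2/\nu^2)/(KT)}$, against $\sqrt{\sigma^2/(KT)}$ for SGD. No assumption on sparsity or on the reconstruction error is needed. The bound covers the full gradient if $s=d$, or if the gradients at the iterates are approximately $s$-sparse. When $s$ is at least polylogarithmic in the problem parameters, we prove that the leading term is optimal among all randomized protocols. When also $\nu=\sigma$ and the noise is not too small, the number of rounds is optimal up to a small additive overhead per iteration.

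## 1 Introduction

Large models are often trained by a parameter server and $K$ workers. A round of synchronous stochastic gradient descent (Sync-SGD) has three parts:

- The server announces the current parameters.
- Every worker computes a stochastic gradient and uploads it.
- The server combines the uploads and takes a step.

To shorten the uploads, Mitra and Khisti [12] proposed sending quantized compressive measurements. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, they bound the average squared gradient norm over $T$ rounds by

$$\frac{LK^2\Delta+\sigma^2+\beta}{(1-\mu)\sqrt T}.\tag{1}$$

They assume that the reconstruction has squared error at most $\beta$ and relative bias at most $\mu<1$. The bound grows with $K$, and it does not say how many bits achieve given values of $\beta$ and $\mu$.

Sharper analyses exist for biased gradients [2], quantized random projections [1, 15], sketches [10], and real-valued compressive measurements under a sparsity condition [16]. The strongest general trade-off between computation and upload that we know is that of Shadowheart SGD [18]; see also [17, Eq. (3)]. With one stochastic gradient and $M$ real numbers per worker and round, it reaches squared gradient norm $\epsilon^2$ in

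$$O\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sigma^2}{K\epsilon^2}+\sqrt{\frac{d\sigma^2}{KM\epsilon^2}}+\frac d{KM}\right]\right)\tag{2}$$

rounds. The lower bounds in [17, 18] concern restricted classes of algorithms that use random sparsification. The leading term of (2) is that of uncompressed SGD, and it pays for the noise in all $d$ coordinates.

This paper makes two contributions, both for workers that sample from a common distribution.

1. We give a one-bit compressive sensing method that controls the $s$ largest gradient coordinates (Theorem 1). It needs neither $\beta$ nor $\mu$. It replaces $\sigma^2$ in the leading term of (2) by $\nu^2\log(e\sigma^2/\nu^2)$, where $\nu^2$ bounds the variance in any $s$ coordinates. For $K\ge\log(e\sigma^2/\nu^2)$ it also replaces $d$ by $s\log(ed/s)$, up to a small additive overhead, with $M$ now counting bits.
2. For $s$ at least polylogarithmic, we prove a lower bound for the same criterion against arbitrary encoders and local steps (Theorem 2). It matches the leading term. When $\nu=\sigma$ and the noise is not too small, it also matches the square-root term, including the factor $\log(ed/s)$.

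## 2 Motivation

Compressive sensing is attractive when a few coordinates dominate the gradient. A decoder that keeps only those coordinates also discards the noise in the others, as thresholding does in sparse estimation [8]. Compression might therefore improve the convergence rate.

Two difficulties arise. First, noise with only two moments can produce spikes that look like large coordinates. We remove them with a median of means [13]. Second, the many small coordinates may carry enough energy to mask the large ones in every measurement. We therefore let the workers truncate their gradients and also nominate a few retained coordinates at random. The main observation of the analysis is that the nominated coordinates carry enough gradient energy to pay for both the truncation error and the quantization error.

## 3 Background

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

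### 3.1 Compressive sensing

Compressive sensing recovers the large entries of a vector from few linear measurements [7]. For $v\in\mathbb R^d$, let $v_A$ agree with $v$ on $A$ and vanish elsewhere. For an integer $1\le s\le d$, put

$$\|v\|_{(s)}=\max_{|A|\le s}\|v_A\|,\qquad \Lambda=\log(ed/s).$$

Then $\|\cdot\|_{(s)}$ is a norm, and $\|v\|_{(s)}^2\le\|v\|^2\le(d/s)\|v\|_{(s)}^2$. It equals the Euclidean norm on $s$-sparse vectors. If $A$ indexes the $s$ entries of largest magnitude in an estimate $z$, two triangle inequalities give

$$\|v\|_{(s)}\le\|z_A\|+\|z-v\|_{(s)}\le\|v_A\|+2\|z-v\|_{(s)}.\tag{3}$$

### 3.2 Quantized compressive sensing

One-bit compressive sensing keeps only the signs of the measurements [5]. We use the correlation estimator of [14] with a Gaussian dither, as in [11]. Given $Y$ and a positive scale $\rho\ge\|Y\|$, draw independent standard Gaussian vectors $\phi_a$ and scalars $\xi_a$, for $a=1,\dots,B$. Set

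$$y_a=\operatorname{sign}\Big(\langle\phi_a,Y\rangle+\sqrt{\rho^2-\|Y\|^2}\,\xi_a\Big),\qquad \widehat Y=\sqrt{\frac\pi2}\,\frac\rho B\sum_{a=1}^By_a\phi_a.\tag{4}$$

A variable $Z$ is *sub-Gaussian with proxy* $\psi$ if $\mathbb Ee^{tZ}\le e^{t^2\psi/2}$ for all $t$. Integrating over a Gaussian $t$ then gives $\mathbb Ee^{Z^2/(4\psi)}\le\sqrt2$.

**Lemma 1.** *We have $\mathbb E\widehat Y=Y$. Each coordinate of $\widehat Y-Y$ has variance at most $\pi\rho^2/(2B)$ and is sub-Gaussian with proxy $2\pi\rho^2/B$.*

**Proof.** The argument $Z$ of the sign has law $N(0,\rho^2)$, and $\mathbb E[\phi_a\mid Z]=YZ/\rho^2$. Hence $\mathbb E[y_a\phi_a]=\sqrt{2/\pi}\,Y/\rho$. A coordinate $X$ of $y_a\phi_a$ becomes standard Gaussian when multiplied by an independent random sign. Thus $\mathbb EX^2=1$, and symmetrization gives $\mathbb Ee^{t(X-\mathbb EX)}\le e^{2t^2}$. The claims follow by independence over $a$. ∎

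## 4 Proposed approach

### 4.1 Problem formulation

The objective is $f:\mathbb R^d\to\mathbb R$ and the initial point is $w_0$. In each of $T$ rounds, every worker may obtain one stochastic gradient at a point of its choice, and then uploads exactly $M\ge1$ bits. The server may reply without restriction. All parties have memory and shared randomness. Given its query point, a stochastic gradient is independent of all other samples drawn so far, and its law is the same for all workers. After round $T$ the server outputs $\hat w$.

We call any such procedure a *protocol*. Its error is $\mathbb E\|\nabla f(\hat w)\|_{(s)}^2$. For $s=d$ and a uniformly chosen iterate $\hat w$, this is the quantity bounded in (1).

### 4.2 Proposed distributed learning approach

The parameters are a batch size $b\ge s\Lambda/(KM)$, a number of groups $G\le K$, a learning rate $\gamma$, a base scale $\rho_0$ and a maximal exponent $J$. Put

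$$n=\lfloor KMb/\Lambda\rfloor\ge s,\qquad n'=\min\{n,d\}.$$

Split the workers into $G$ groups, each of size at least $K/(2G)$.

To *send* a vector $Y$, a worker finds the least integer $j\ge0$ with $\rho=2^j\rho_0\ge\|Y\|$. It uploads $j$ and $B=Mb$ signs (4), using fresh shared vectors $\phi_a$. The server forms $\widehat Y$. Note that

$$\rho^2\le\rho_0^2+4\|Y\|^2.\tag{5}$$

If $j>J$, the worker reports an overflow, and the server stops and outputs $w_0$.

An iteration at $w_t$ spans several rounds and has four steps.

1. **Sense.** Worker $k$ averages $b$ stochastic gradients at $w_t$ into $X_k$. Let $S_k$ index its $n'$ entries of largest magnitude, with a fixed rule for ties. The worker sends $Y_k=(X_k)_{S_k}\in\mathbb R^d$.
2. **Decode.** The server averages the $\widehat Y_k$ within each group. It takes the coordinatewise lower median $z$ of the $G$ averages. Let $A_1$ index the $s$ entries of $z$ of largest magnitude.
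3. **Nominate.** Shared randomness supplies $s$ lists, each of $\lceil d/n'\rceil$ independent uniform indices. The lists are dealt evenly to the workers. For each of its lists, worker $k$ uploads the position of the first index that lies in $S_k$, or reports that there is none. Let $A_2$ be the set of nominated indices.
4. **Update.** The server announces $A=A_1\cup A_2$. Each worker averages $b$ fresh stochastic gradients at $w_t$ and sends the restriction to $A$, as a vector in $\mathbb R^A$. The server averages the decoded vectors into $\hat v$ and sets $w_{t+1}=w_t-\gamma\hat v$.

All iterations have the same length. If $N$ of them fit into $T$ rounds, the output is uniform on $w_0,\dots,w_{N-1}$. If $N=0$, it is $w_0$.

*Note.* Batching before compression follows [18], and a second pass over candidate coordinates appears in [10]. Sampling among the largest entries is the idea of rTop-$k$ [4]. Transmitting a position in a shared random list is a standard device [9].

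### 4.3 Convergence analysis

**Assumption 1.** $f(w_0)-\inf f\le\Delta$.

**Assumption 2.** For all $w,w'$, we have $|f(w')-f(w)-\langle\nabla f(w),w'-w\rangle|\le\frac L2\|w'-w\|^2$.

Together these imply $\|\nabla f(w_0)\|^2\le2L\Delta$.

**Assumption 3.** Stochastic gradients are unbiased. At every $w$, the vector $\boldsymbol\sigma(w)$ of their coordinate standard deviations satisfies $\|\boldsymbol\sigma(w)\|\le\sigma$ and $\|\boldsymbol\sigma(w)\|_{(s)}\le\nu$.

These follow from Assumptions 1–3 of [12], with $L=\|\mathbf L\|_\infty$, $\sigma=\|\boldsymbol\sigma\|$ and $\nu=\|\boldsymbol\sigma\|_{(s)}$. The choice $\nu=\sigma$ is the usual bounded-variance assumption. We take $\nu,\sigma>0$ and, by decreasing one of them if necessary, $\nu^2\le\sigma^2\le(d/s)\nu^2$. Define

$$\lambda=\log(e\sigma^2/\nu^2)\in[1,\Lambda],\qquad V=\lambda\nu^2\le\sigma^2,\qquad \tau=\frac{\Lambda+\log\log(3KT)}M .$$

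**Theorem 1.** *Let Assumptions 1–3 hold and let $K\ge\lambda$. Choose $\gamma=1/(14L)$, $G=\lfloor\lambda\rfloor$, $\rho_0^2=L\Delta/T$, $J=\lceil\log_4(4K^2T^3d/s)\rceil$ and*

$$b=\left\lceil\max\left\{\frac{s\Lambda}{KM},\ \sqrt{\frac{VT}{KL\Delta}},\ \Big(\frac{s\Lambda\sigma^2T}{KML\Delta}\Big)^{1/3}\right\}\right\rceil.$$

*Then, for all $M,T\ge1$,*

$$\mathbb E\|\nabla f(\hat w)\|_{(s)}^2\le C\left[\sqrt{\frac{L\Delta V}{KT}}+\Big(\frac{s\Lambda\,\sigma^2L^2\Delta^2}{KMT^2}\Big)^{1/3}+\frac{L\Delta}T\Big(1+\tau+\frac{s\Lambda}{KM}\Big)\right].\tag{6}$$

*If $K<\lambda$, a variant of the method satisfies (6) with the last two terms multiplied by $\lambda$.*

**Proof.** Steps 1–3 concern one iteration at a fixed point $w$, with no limit on the exponent $j$. Write $v=\nabla f(w)$ and

$$\Theta=\frac sn\,\mathbb E\|Y_1\|^2,\qquad \eta=\frac V{Kb}+\frac{s\Lambda\sigma^2}{KMb^2}+\rho_0^2 .$$

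By the choice of $n$,

$$\frac{s\Lambda}{KMb}\le\frac sn\le\min\Big\{1,\frac{2s\Lambda}{KMb}\Big\}.\tag{7}$$

*Step 1: the decoding error.* We show that

$$\mathbb E\|z-v\|_{(s)}^2\le C(\Theta+\eta).\tag{8}$$

The error of the average of group $g$ is $a^g+r^g+e^g$. These three vectors are the group averages of $X_k-v$, of $Y_k-X_k$ and of $\widehat Y_k-Y_k$.

Given the samples, the vectors $e^g$ are independent. If group $g$ has size $K_g$, Lemma 1 shows that each coordinate of $e^g$ has proxy

$$\psi_g=\frac{2\pi}{K_g^2Mb}\sum_{k\in g}\rho_k^2 .$$

Let $\bar\psi$ be the mean of the $\psi_g$, and let $\mathcal G=\{g:\psi_g\le8\bar\psi\}$. Let $q_i$ be the $\lceil G/8\rceil$-th largest of $|a_i^1|,\dots,|a_i^G|$.

In coordinate $i$, at least $G/2$ groups have error at least $|z_i-v_i|$ in magnitude. Fewer than $G/8$ groups lie outside $\mathcal G$, and fewer than $G/8$ have $|a_i^g|>q_i$. Averaging over the remaining groups, of which there are at least $G/4$, gives

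$$(z_i-v_i)^2\le3q_i^2+\frac{12}G\sum_g(r_i^g)^2+\frac{12}GZ_i,\qquad Z_i=\sum_{g\in\mathcal G}(e_i^g)^2.\tag{9}$$

For each of the three terms, we bound the expected sum of its $s$ largest values.

For the first term, put $\delta_i^2=2G\sigma_i(w)^2/(Kb)\ge\mathbb E(a_i^g)^2$. Chebyshev's inequality and independence of the groups give $\mathbb P(q_i>x\delta_i)\le2^Gx^{-G/4}$ for $x\ge1$. With $x_0=6^4$ and $G\ge16$,

$$\mathbb E(q_i^2-x_0^2\delta_i^2)_+\le\delta_i^2\int_{x_0}^\infty2x\,2^Gx^{-G/4}\,dx\le C3^{-G}\delta_i^2.$$

For $G<16$ the same final bound follows from $q_i^2\le\sum_g(a_i^g)^2$. Since $\sigma^2\le e^G\nu^2$ and $G\le\lambda$,

$$\mathbb E\|q\|_{(s)}^2\le\frac{CG}{Kb}\big(\nu^2+3^{-G}\sigma^2\big)\le\frac{CV}{Kb}.$$

For the second term, $\|Y_k-X_k\|_\infty^2\le\|Y_k\|^2/n$; the left side is zero if $n\ge d$. By convexity, $s\,\mathbb E\|r^g\|_\infty^2\le\Theta$. So this term contributes at most $12\Theta$.

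For the third term, let $\Sigma$ be the sum of the $s$ largest $Z_i$. Let $\mathbb E'$ denote expectation given the samples. Jensen's inequality gives

$$\exp\Big(\frac{\mathbb E'\Sigma}{32s\bar\psi}\Big)\le\frac1s\sum_{i=1}^d\mathbb E'e^{Z_i/(32\bar\psi)}\le\frac ds\,2^{G/2}.$$

As $G\le\Lambda$, we get $\mathbb E'\Sigma\le Cs\Lambda\bar\psi$. Moreover $\mathbb E\bar\psi\le4\pi G\,\mathbb E\rho_1^2/(KMb)$. By (5) and (7), $\mathbb E\Sigma/G\le C(\Theta+\rho_0^2)$. This proves (8).

*Step 2: the nominations pay for $\Theta$.* Condition on the sets $S_k$. A list held by worker $k$ yields a nomination with probability at least $1-1/e>1/2$, and that nomination is uniform on $S_k$. Let $p_i$ be the expected number of nominations of index $i$. Then $p_i\le s/n'\le1$. The lists are independent, so

$$\mathbb P(i\in A_2)\ge1-e^{-p_i}\ge p_i/2.$$

The sets $S_k$ are identically distributed. Removing the conditioning gives

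$$\mathbb E\|v_{A_2}\|^2\ge\frac s{4n}\,\mathbb E\|v_{S_1}\|^2 .$$

Since $\|Y_1\|^2\le2\|v_{S_1}\|^2+2\|X_1-v\|^2$, it follows that

$$\Theta\le8\,\mathbb E\|v_{A_2}\|^2+\frac{2s\sigma^2}{nb}\le8\,\mathbb E\|v_A\|^2+4\eta.$$

Combining this with (8), and with (3) applied to $A_1$, we obtain

$$\|v\|_{(s)}^2\le C\big(\mathbb E\|v_A\|^2+\eta\big).\tag{10}$$

*Step 3: descent.* Given $A$, the vector $\hat v$ has mean $v_A$. Using $|A|\le2s$, Lemma 1, (5) and (7),

$$\mathbb E\big[\|\hat v\|^2\mid A\big]\le\|v_A\|^2+\frac{2\nu^2}{Kb}+\frac{\pi s}{KMb}\Big(\rho_0^2+4\|v_A\|^2+\frac{4\sigma^2}b\Big)\le14\|v_A\|^2+C\eta.$$

Let $w^+=w-\gamma\hat v$. Assumption 2 gives

$$\mathbb Ef(w^+)\le f(w)-\frac{\mathbb E\|v_A\|^2}{28L}+\frac{C\eta}L.$$

Together with (10), this yields

$$\|\nabla f(w)\|_{(s)}^2\le CL\big(f(w)-\mathbb Ef(w^+)\big)+C'\eta\tag{11}$$

for universal constants $C,C'$.

*Step 4: summation.* An iteration uses $2b$ rounds for sampling and $2b$ rounds for signs. Exponents and nominations take at most $2\lceil\log_2(J+2)\rceil+C\Lambda\lceil s/K\rceil$ bits per worker. An iteration therefore lasts at most $C(b+\tau)$ rounds. If $N=0$, then $T\le C(b+\tau)$, and (12) below follows from $\|\nabla f(w_0)\|^2\le2L\Delta$.

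Suppose $N\ge1$. Let $\mathbf 1_t$ indicate that no overflow occurs before iteration $t$, and put

$$\mathcal A=\frac1N\sum_{t<N}\mathbb E\big[\mathbf 1_t\|\nabla f(w_t)\|_{(s)}^2\big].$$

The sum $\sum_t\mathbf 1_t(f(w_t)-f(w_t^+))$ telescopes and is at most $\Delta$. Hence (11) gives $\mathcal A\le C(L\Delta/N+\eta)$.

Each of the $2K$ vectors sent in iteration $t$ has conditional second moment at most $(d/s)(\|\nabla f(w_t)\|_{(s)}^2+\nu^2)$. An overflow requires a squared norm above $4L\Delta K^2T^2d/s$. By Markov's inequality,

$$\mathbb P(\text{overflow})\le\frac{\mathcal A+\nu^2}{2L\Delta KT}.$$

An overflow returns $w_0$, so the error is at most $2\mathcal A+\nu^2/(KT)$. Since $T\ge b$,

$$\mathbb E\|\nabla f(\hat w)\|_{(s)}^2\le C\left[\frac{L\Delta(b+\tau)}T+\frac V{Kb}+\frac{s\Lambda\sigma^2}{KMb^2}\right].\tag{12}$$

Substituting $b$ proves (6).

If $K<\lambda$, each worker simulates $r=\lceil\lambda/K\rceil\le2\lambda$ workers. Apply (6) with $rK$ workers and $\lfloor T/r\rfloor$ rounds, or output $w_0$ if $T<r$. ∎

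By (6), error $\epsilon^2$ is reached once

$$T\ge C\,\frac{L\Delta}{\epsilon^2}\left[1+\tau+\frac V{K\epsilon^2}+\sqrt{\frac{s\Lambda\sigma^2}{KM\epsilon^2}}+\frac{s\Lambda}{KM}\right].\tag{13}$$

For $s=d$, this removes $\beta$ and $\mu$ from (1) and gives a linear speedup in $K$. That case is essentially (2) with bits in place of real numbers. The gain over (2) arises for $s<d$.

If the $s$ largest coordinates carry at least half of $\|\nabla f(w_t)\|^2$ at the iterates, then (6) and (13) hold for the full gradient norm, with larger constants. This condition concerns the mean gradient; the stochastic gradients may be dense.

If every coordinate has variance at most $\varsigma^2$, we may take $\sigma^2=d\varsigma^2$ and $V=s\Lambda\varsigma^2$. The leading term of (13) is then smaller than that of (2) by the factor $d/(s\Lambda)$, even for $M=1$. Uncompressed SGD does not share this gain, even when it is judged by the same criterion.

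**Proposition 1.** *Run uncompressed Sync-SGD for $T\ge2$ rounds with any constant learning rate $\gamma>0$, and output a uniform iterate. Some problem satisfying Assumptions 1–2, with unbiased gradients and coordinate variances at most $\varsigma^2$, has*

$$\mathbb E\|\nabla f(\hat w)\|_{(1)}^2\ge c\min\Big\{L\Delta,\sqrt{L\Delta d\varsigma^2/(KT)}\Big\}.$$

**Proof.** Take a noiseless quadratic in one coordinate, with gap $\Delta$ and curvature $a=\min\{L,1/(2\gamma T)\}$. Every iterate has squared gradient $2a\Delta(1-\gamma a)^{2t}\ge a\Delta/2$. This settles the case $x:=\gamma L\le1/(2T)$. Otherwise it gives error at least $\Delta/(4\gamma T)$.

For $x>1/(2T)$, consider also $f(w)=\frac L2\|w-w_0\|^2$. With probability $q=1/(2KT)$, let the noise be $\pm\varsigma\sqrt{d/q}$ in one uniformly chosen coordinate, and let it be zero otherwise. Count only the runs with exactly one nonzero noise vector before $w_t$. For $t\ge T/2$ they give

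$$\mathbb E\|\nabla f(w_t)\|_{(1)}^2\ge\frac{d\varsigma^2}{2K}\,x^2\sum_{j<t}(1-x)^{2j}\ge\frac{x\,d\varsigma^2}{12K}.$$

The larger of the errors on the two problems is at least their geometric mean. ∎

### 4.4 Optimality

**Theorem 2.** *Let $\nu^2\le\sigma^2\le(d/s)\nu^2$, $L\Delta\ge C\epsilon^2$ and $s\ge C\log^2\big(KL\Delta(\sigma^2+\epsilon^2)/\epsilon^4\big)$. If a protocol achieves $\mathbb E\|\nabla f(\hat w)\|_{(s)}^2\le\epsilon^2$ on every problem satisfying Assumptions 1–3, then*

$$T\ge c\,\frac{L\Delta}{\epsilon^2}\left[1+\frac V{K\epsilon^2}+\min\left\{\frac{\nu^2}{\epsilon^2},\sqrt{\frac{s\Lambda\nu^2}{KM\epsilon^2}}\right\}\right].\tag{14}$$

*The term containing $V$ is necessary even with unlimited communication.*

Under these conditions, the leading term of (13) is optimal for every pair $(\sigma,\nu)$. If also $\nu=\sigma$ and $\sigma^2/\epsilon^2\ge s\Lambda/(KM)$, then (13) and (14) agree up to constants and the term $\tau$. That term is at most one when $M\ge\Lambda+\log\log(3KT)$.

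For the Euclidean norm and objectives whose gradients are $s$-sparse everywhere, apply the theorem in dimension $s$. This gives (14) with $V$ replaced by $\nu^2$ and $\Lambda$ by one. We do not claim that the logarithms are necessary for that smaller class.

The proof uses a chain of hidden directions, as in [6], and the rarely informative oracle of [3]. Recursive hard functions appear in [20], and chains with an information cost at each stage appear in [19]. Our construction hides a fresh sparse support at every stage, and it keeps the gradient large in the norm $\|\cdot\|_{(s)}$.

**The hard function.** Fix integers $m,D\ge1$ with $s\ge4m$ and $sD\le d$. For $0\le\ell<m$, put

$$s_\ell=\Big\lfloor\frac s{4(\ell+1)^2}+\frac s{2m}\Big\rfloor\ge\frac s{4(\ell+1)^2}+\frac s{4m},\qquad r_\ell=(3/2)^\ell.$$

Then $\sum_\ell s_\ell\le s$. Among the first $sD$ coordinates of $x$, choose disjoint *registers* $z_0,\dots,z_{m-1}$. Register $z_\ell$ consists of $s_\ell$ blocks of $D$ coordinates.

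For $z=z_\ell$, let $\bar z$ be its coordinatewise projection onto $[-s_\ell^{-1/2},s_\ell^{-1/2}]$, and let $\tilde z=z-\bar z$. Define

$$\varrho=\sqrt{1+\|\tilde z\|^2},\qquad U_\ell=\varrho+\frac{\|z\|^2-\|\tilde z\|^2}{40},\qquad\text{so that}\quad\nabla U_\ell=\frac{\tilde z}\varrho+\frac{\bar z}{20}.$$

Take a complete binary tree with $I=2^m-1$ internal nodes. Number the nodes $1,\dots,I$ and the leaves $0,\dots,I$ from left to right, so that node $j$ separates leaves $j-1$ and $j$. Parents of leaves have level $0$, and the root has level $m-1$.

Each node $j$, of level $\ell=\ell(j)$, has an independent random *key* $\theta_j$ in register $\ell$. In every block, the key has one entry $\pm s_\ell^{-1/2}$, with independent uniform position and sign. Thus $\|\theta_j\|=1$ and $|\langle\theta_j,\bar z\rangle|\le1$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the following functions of $z=z_{\ell(j)}$:

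$$u_j=\langle\theta_j,z\rangle-1-\varrho/4,\qquad \alpha_j=\chi(u_j/r_\ell-1),$$

$$\Gamma_j=8\int_{-\infty}^{u_j}\chi(t)\chi(2r_\ell+1-t)\,dt,\qquad \kappa_j=4\int_{-\infty}^{\langle\theta_j,z\rangle}\chi(32-|t|)\,dt.$$

We say that $x$ *hits* key $j$ if $u_j\ge0$. Note that $0\le\Gamma_j\le24r_\ell$ and $0\le\kappa_j\le256$.

Let $E_0=256$ and $E_{\ell+1}=2E_\ell+24r_\ell$, so that $E_\ell\le304\cdot2^\ell$. Give leaf $j-1$ the value $\kappa_j$, and give leaf $I$ the value $0$. A node $j$ of level $\ell$, whose left and right children have values $R^-$ and $R^+$, gets the value

$$R_j=\Gamma_j+(1-\alpha_j)R^-+\alpha_j(E_\ell+R^+).\tag{15}$$

By induction, $0\le R^\pm\le E_\ell$. Set $F=\sum_\ell U_\ell-R_{\rm root}$.

It helps to picture a walk from the root that turns right at node $j$ with probability $\alpha_j$. Let $\pi_j$ be the probability that it ends at leaf $j$, and put $H=\sum_{j=1}^I\pi_{j-1}\kappa_j$. Then $F+H$ involves no $\kappa_j$.

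A superscript $[j]$ means that $\alpha_i,\Gamma_i,\kappa_i$ are replaced by zero for all $i>j$. The resulting function depends only on $\theta_1,\dots,\theta_j$. Finally, put $H_j=\pi_{j-1}^{[j-1]}\kappa_j$.

**Lemma 2.** *There is a universal constant $C_0\ge1$ such that the following hold.*

*(a) $F(0)-\inf F\le C_02^m$, and $\nabla F$ is $C_0$-Lipschitz. Also $\|\nabla H\|\le C_0$ and $\|\nabla H_j\|\le C_0$.*

*(b) If $x$ does not hit key $I$, then $\|\nabla F(x)\|_{(s)}\ge1/25$.*

*(c) A fixed $x$ hits key $j$ with probability at most $e^{-h_j}$, where $h_j=s_{\ell(j)}\log(2D)/128$.*

*(d) Let $0\le j<I$. If $x$ hits no key larger than $j$, then near $x$,*

$$F+H=F^{[j]}+H^{[j]},\qquad H=H^{[j+1]},\qquad F=F^{[j+1]}=F^{[j]}-H_{j+1}.$$

**Proof.** (a) The gap bound follows from $U_\ell\ge U_\ell(0)$ and $0\le R_{\rm root}\le E_m$.

All functions above have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. We have $\|\nabla u_j\|\le5/4$, $\|\nabla^2\varrho\|\le1/\varrho$ and $u_j\le\varrho$. The derivatives of $\alpha_j$ vanish unless $u_j\ge r_\ell$. Hence

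$$\|\nabla\alpha_j\|\le C/r_\ell,\qquad\|\nabla^2\alpha_j\|\le C/r_\ell^2.$$

The first two derivatives of $\Gamma_j$ and $\kappa_j$, and the Hessian of $U_\ell$, are bounded by $C$. Induction in (15) gives $\|\nabla R_j\|\le C(4/3)^\ell$. Therefore

$$\nabla^2R_j=\nabla^2\Gamma_j+(1-\alpha_j)\nabla^2R^-+\alpha_j\nabla^2R^++\mathcal E_j,$$

where

$$\|\mathcal E_j\|\le C\Big(\frac{2^\ell}{r_\ell^2}+\frac{(4/3)^\ell}{r_\ell}\Big)\le C(8/9)^\ell.$$

Unrolling this recursion writes $\nabla^2R_{\rm root}$ as an average over paths. Each path contributes the sum of $\nabla^2\Gamma_j+\mathcal E_j$ over its nodes, plus the Hessian of its leaf. The matrices $\nabla^2\Gamma_j$ on a path act on different registers, and the norms of the $\mathcal E_j$ are summable. So $\|\nabla^2F\|\le C$.

The walk visits one node on each level, so $\sum_j\|\nabla\pi_j\|\le C\sum_\ell r_\ell^{-1}\le C$. This remains true when some $\alpha_i$ are replaced by zero. The bounds on $\nabla H$ and $\nabla H_j$ follow.

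(b) Follow the walk for as long as it is deterministic. Since $\alpha_I=0$, there are two possibilities. It may reach a node $j$ with $0<\alpha_j<1$. Otherwise it ends at a leaf $j-1<I$, in which case it visited node $j$, and $\alpha_j=0$ and $\pi_{j-1}=1$.

In both cases let $\ell=\ell(j)$ and $z=z_\ell$. The turns above node $j$ do not depend on $z$. Below node $j$, only $\kappa_j$ depends on $z$. Since $E_\ell+R^+-R^-\ge0$, we have

$$g:=-\nabla_zF=a\nabla u_j+\pi_{j-1}\nabla\kappa_j-\tilde z/\varrho-\bar z/20$$

for some $a\ge0$. As $\alpha_j<1$ forces $u_j<2r_\ell$, we have $a\ge8$ whenever $u_j\ge1$.

Outside the support of $\theta_j$, we have $g_i=-(1+a/4)\tilde z_i/\varrho-\bar z_i/20$. If $\tilde z$ has at least $s_\ell$ nonzero entries there, then $\|g\|_{(s)}\ge1/20$ and we are done.

Otherwise $y=\theta_j-\tilde z/(2\varrho)$ is $2s_\ell$-sparse and has norm at most $3/2$. Put $\xi=\langle\theta_j,\tilde z\rangle/\varrho$. Then

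$$\langle\theta_j,y\rangle\ge\tfrac12,\qquad\langle\tilde z/\varrho,y\rangle=\xi-\tfrac12(1-\varrho^{-2})\le1,\qquad\langle\nabla u_j,y\rangle\ge\tfrac14,\qquad\langle\bar z,y\rangle\le1.$$

In particular, the first two terms of $g$ have nonnegative inner product with $y$. There are three cases.

- If $u_j\ge1$, then $\langle g,y\rangle\ge2-1-0.05$.
- If $u_j<1$ and $\varrho<30$, then $\alpha_j=0$, so $\pi_{j-1}=1$. Also $|\langle\theta_j,z\rangle|\le31$, so $\nabla\kappa_j=4\theta_j$. Again $\langle g,y\rangle\ge2-1-0.05$.
- If $u_j<1$ and $\varrho\ge30$, then $\xi<1/4+3/\varrho\le0.35$. Hence $\langle g,y\rangle\ge0.49-0.35-0.05$.

Thus $0.09\le\langle g,y\rangle\le\frac32\sqrt2\,\|g\|_{(s)}$, which proves (b).

(c) A hit implies $\langle\theta_j,\tilde z\rangle\ge\varrho/4$. For $t\ge0$ we claim that

$$\log\Big(1+\frac{\cosh t-1}D\Big)\le\frac{2t^2}{\log(2D)}.$$

If $t\ge\frac12\log(2D)$, the left side is at most $t$. Otherwise it is at most $t^2e^t/(2D)\le t^2/\sqrt{2D}$. Both bounds imply the claim.

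The power series of $\cosh$ gives $\sum_i(\cosh y_i-1)\le\cosh\|y\|-1$ for any vector $y$. Applying these two inequalities in each block, and using $\|\tilde z/\varrho\|\le1$, we get

$$\mathbb E\exp\big(t\langle\theta_j,\tilde z/\varrho\rangle\big)\le\exp\Big(\frac{2t^2}{s_\ell\log(2D)}\Big).$$

Chernoff's bound at level $1/4$ proves (c).

(d) Near $x$, we have $\alpha_i=\Gamma_i=0$ for $i>j$. Reaching leaf $i\ge1$ requires a right turn at node $i$, so $\pi_i=0$ for $i>j$. Among the $\kappa_i$ with $i>j$, only $\kappa_{j+1}$ contributes, and its weight is $\pi_j=\pi_j^{[j]}$. All the identities follow. ∎

**Proof of Theorem 2.** We may assume $T\le L\Delta(\sigma^2+\epsilon^2)/\epsilon^4$, since (14) holds otherwise. Let $m$ be the largest integer with $2500C_0^2\epsilon^22^m\le L\Delta$. Then $I\ge cL\Delta/\epsilon^2$. Set

$$f(w)=\frac{2500C_0\epsilon^2}L\,F\Big(\frac{L(w-w_0)}{50C_0\epsilon}\Big).$$

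This function satisfies Assumptions 1–2, and $\nabla f=50\epsilon\nabla F$. By Lemma 2(b), a successful protocol hits key $I$ with its output with probability at least $3/4$. The condition on $s$ ensures that $s\ge4m$ and that, for every $D\ge1$,

$$(KT+1)\sum_{j=1}^Ie^{-h_j/4}\le\tfrac14.\tag{16}$$

We describe two oracles for $F$. Their answers are multiplied by $50\epsilon$ to give oracles for $f$.

*Part 1: the term containing $V$.* Take $D=\lfloor\sigma^2/\nu^2\rfloor$, so that $\log(2D)\ge c\lambda$. Add independent Gaussian noise of variance $\varsigma^2=\nu^2/(2500s\epsilon^2)$ to each of the first $sD$ coordinates of $\nabla F$. Assumption 3 holds.

Allow the protocol $KT$ sequential queries with all answers visible, and count its output as one more query. Define

$$t_0=0,\qquad t_j=t_{j-1}+1+\big\lfloor\varsigma^2h_j/(2C_0^2)\big\rfloor .$$

A *violation at $j$* is a query with index at most $t_j$ that hits key $j$.

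Fix $j$ and consider two auxiliary experiments. In the first, every answer has mean $\nabla F^{[j-1]}$. The queries are then independent of $\theta_j$, so one of them hits key $j$ with probability at most $(KT+1)e^{-h_j}$. In the second, $\nabla H_j$ is subtracted from the mean of each answer whose index lies strictly between $t_{j-1}$ and $t_j$.

Each shifted answer multiplies the second moment of the likelihood ratio by at most $e^{C_0^2/\varsigma^2}$. That moment is therefore at most $e^{h_j/2}$. By the Cauchy–Schwarz inequality, a violation at $j$ has probability at most $\sqrt{KT+1}\,e^{-h_j/4}$ in the second experiment.

Couple the second experiment with the real run by using the same randomness. By Lemma 2(d), their queries agree up to and including the first violation or query $t_j$, whichever comes first. Summing over $j$ and using (16), the real run has a violation with probability at most $1/4$.

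Success therefore requires $KT+1>t_I$. At least half of the nodes have level $0$, so

$$KT\ge t_I\ge cI\varsigma^2s\lambda\ge cIV/\epsilon^2.$$

*Part 2: the other two terms.* Take $D=\lfloor d/s\rfloor$, so that $h_j\ge cs\Lambda/(\ell(j)+1)^2$. Define $p$ by $1/p=1+\nu^2/(50C_0\epsilon)^2$. In round $t$, answer the query $x$ of worker $k$ with

$$\nabla F(x)+(1-\zeta_{k,t}/p)\nabla H(x),\tag{17}$$

where the coins $\zeta_{k,t}$ are independent Bernoulli$(p)$ variables. This oracle is unbiased, and its total variance after scaling is at most $\nu^2$. So Assumption 3 holds. We may let every worker see all uploads and the server's randomness, since these determine the server's replies.

Fix an integer $B\ge1$. We define counters that depend only on the coins. Start from $P_{k,0}=Q_0=0$, and put

$$P_{k,t}=\max\{P_{k,t-1},Q_{t-1}\}+\zeta_{k,t}.$$

Call the upload of worker $k$ in round $t$ *$j$-informed* if $P_{k,t}\ge j$. Call key $j$ *exposed* once the $j$-informed uploads contain more than $h_j/2$ bits in total. Let

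$$Q_t=\max\big\{Q_{t-1}+\mathbf 1[B\text{ divides }t],\ \text{the largest key exposed by the end of round }t\big\},$$

where the second entry is zero if no key is exposed.

*The counters bound the progress.* A *violation* is now a query of worker $k$ in round $t$ that hits a key above $\max\{P_{k,t-1},Q_{t-1}\}$, or an output that hits a key above $Q_T$.

Fix the coins, the protocol's randomness and a key index $j$. Let $t^*$ be the last $t\le T$ with $Q_t<j$. Up to round $t^*$, the $j$-informed uploads occupy at most $h_j/2$ fixed bit positions.

For each assignment of these bits, simulate the first $t^*$ rounds as follows. Use the assignment for the $j$-informed uploads. Answer each worker with $P_{k,t}<j$ by (17), with $F^{[j-1]},H^{[j-1]}$ in place of $F,H$. This determines all queries with $t\le t^*+1$ and $P_{k,t-1}<j$, and also the output if $t^*=T$.

Over all assignments we obtain at most $2^{h_j/2}(KT+1)$ points, and they are independent of $\theta_j$. By Lemma 2(d), the simulation with the true bits reproduces these queries up to and including the round of the first violation. If that violation involves key $j$, one of the listed points therefore hits key $j$. Lemma 2(c) and (16) show that a violation has probability at most $1/4$.

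Success thus requires

$$\mathbb P(Q_T\ge I)\ge\tfrac12.\tag{18}$$

Induction gives $P_{k,t}\le t$ and $Q_t\le t$. Hence $T\ge I$, which is the first term of (14).

*Workers are rarely ahead.* Suppose $Bp\le1/6$, and put $W_{k,t}=P_{k,t}-Q_{t-1}\ge0$. Then $W_{k,1}=\zeta_{k,1}$, and for $t\ge2$,

$$W_{k,t}\le\big(W_{k,t-1}-\mathbf 1[B\text{ divides }t-1]\big)_++\zeta_{k,t}.$$

Unroll this recursion. If $W_{k,t}\ge a$ for an integer $a\ge1$, then for some $i\ge0$ worker $k$ had at least $a+i$ successful coins in its last $(i+1)B$ rounds. Therefore

$$\mathbb P(W_{k,t}\ge a)\le\sum_{i\ge0}\Big(\frac{e(i+1)Bp}{a+i}\Big)^{a+i}\le2(eBp)^a.$$

In particular, $\mathbb EW_{k,t}^3\le CBp$.

*The public counter grows slowly.* Call round $t$ a *jump* if $Q_t>Q_{t-1}+\mathbf 1[B\text{ divides }t]$. Its endpoint $j=Q_t$ is an exposed key, and its length is $\delta=Q_t-Q_{t-1}$. The other rounds add at most $T/B$ to $Q_T$.

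Different jumps have different endpoints, and $\sum_j(\ell(j)+1)\le2I$. So the jumps with $\delta\le(\ell(j)+1)/4$ add at most $I/2$.

For any other jump, $h_j\ge cs\Lambda/\delta^2$. At least $cs\Lambda/(M\delta^2)$ uploads made by then are $j$-informed. Charging $CM\delta^3/(s\Lambda)$ to each of them covers the length $\delta$.

The jumps that charge the upload of worker $k$ in round $t'$ occupy disjoint subintervals of $(Q_{t'-1},P_{k,t'}]$. The cubes of their lengths therefore sum to at most $W_{k,t'}^3$. Consequently

$$Q_T\le\frac I2+\frac TB+\frac{CM}{s\Lambda}\sum_{k,t}W_{k,t}^3,\qquad \mathbb E\Big(Q_T-\frac I2\Big)_+\le\frac TB+\frac{CKMTBp}{s\Lambda}.$$

Let $B^*=\min\{1/(6p),\sqrt{s\Lambda/(KMp)}\}$. If $B^*\ge1$, take $B=\lfloor B^*\rfloor$. The last expectation is then at most $CT/B$, and (18) gives $T\ge cIB^*$. If $B^*<1$, the same bound follows from $T\ge I$. Since $1/p\ge c\nu^2/\epsilon^2$, this is the last term of (14).

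The maximum of the three lower bounds is at least a third of their sum, which proves (14). ∎

## 5 Conclusion

We have given a one-bit compressive sensing method whose guarantee needs only a bounded initial gap, smoothness, and unbiased gradients of bounded variance. On the $s$ largest gradient coordinates, its leading term depends on $\nu^2\log(e\sigma^2/\nu^2)$ instead of the total variance. This dependence is optimal when $s$ is at least polylogarithmic. The same upper bound holds for the full gradient when the gradients at the iterates are approximately sparse.

When $\nu\ll\sigma$, the square-root terms of (13) and (14) differ by the factor $\sigma/\nu$, and we have not closed this gap. Heterogeneous data, a limited downlink, fast structured sensing matrices and an experimental evaluation are also left for future work.
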